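# The Sharp Subgroup Cost of Optimizing AUPRC

Claude

*Autonomous unpublished manuscript*

## Abstract

McDermott et al. (2024) argued that the area under the precision-recall curve (AUPRC) favors subgroups in which positive labels are common, whereas the area under the ROC curve (AUROC) does not. Their theorem concerns one corrected mistake, two groups, perfect calibration in one group, and a limit in which that group's prevalence vanishes. Its conclusion turns out to hold for AUROC too. We prove a finite-sample theorem for any number of corrections, any number of groups, and all prevalences, without assuming calibration. Under AUPRC optimization, one group's AUROC gain times another group's remaining ranking error is at most $\kappa\rho/4$, up to an explicit sampling error. Here $\rho$ is the prevalence odds ratio, and $\kappa$ measures miscalibration across the groups, with $\kappa\le1$ for calibrated models. The constant $1/4$ is optimal. For calibrated models we also find the exact trade-off at every level of task difficulty. In contrast, AUROC optimization with uniform tie-breaking removes a share of each calibrated group's errors that is bounded below independently of prevalence.

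## 1 Introduction

In machine learning, the evaluation metric decides which changes to a model count as progress. When a model serves several subpopulations, the metric also decides whose predictions improve. This paper studies the following claim, which McDermott, Zhang, Hansen, Angelotti and Gallifant [1] put forward and supported experimentally.

**Claim 1.** *When subgroups differ in prevalence, optimizing AUPRC neglects the lower-prevalence subgroups in a way that optimizing AUROC does not.*

The strongest theoretical support we know of is Theorem 3 of [1]. Fix the sample size, and suppose the model is calibrated on one of two groups. As that group's prevalence tends to zero, the single correction that most improves AUPRC lies in the other group with probability tending to one. The authors ask for extensions to imperfect calibration, unequal task difficulty, and more groups.

We give all three extensions and prove a separation between the metrics. Our findings are as follows.

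**1) For any budget of corrections, the AUPRC-optimal choice essentially sorts the ranking from the top down** (Theorem 1). This holds even though the best *single* correction need not be the highest one, contrary to Theorem 2 of [1].

**2) AUPRC cannot give a much lower-prevalence group a substantial gain until the higher-prevalence group is ranked almost perfectly** (Theorem 2, our main result). The bound is sharp, holds for all budgets at once, and degrades linearly with a miscalibration factor. Theorem 3 accounts exactly for task difficulty. Theorem 4 shows that, for equally difficult tasks, any prevalence gap determines which group gains more.

**3) AUROC optimization with uniform tie-breaking improves every calibrated group** (Theorem 5). An overall gain of $\delta$ asymptotically removes at least a fraction $\delta/9$ of each such group's ranking errors, whatever its size or prevalence.

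## 2 Theoretical Analyses

A model assigns scores $s\in(0,1)$ to samples from $K$ groups. Group $a$ has prevalence $\pi_a\in(0,1)$. Write

$$O(t)=\frac{t}{1-t},\qquad o_a=O(\pi_a),\qquad \rho_{ab}=\frac{o_a}{o_b}.$$

Let $s_+^a$ and $s_-^a$ be the scores of a positive and a negative from group $a$. All such variables are independent, and we assume their laws have no atoms. The within-group and cross-group ranking errors are

$$e_a=\Pr(s_+^a<s_-^a),\qquad \chi_{ab}=\Pr(s_+^b<s_-^a).$$

Thus $1-e_a$ is the group's AUROC, and $1-\chi_{ab}$ is the xAUC of Kallus and Zhou [5]. Group $a$ is *calibrated* if $\Pr(y=1\mid s,a)=s$. Further notation is in Appendix A.

### 2.1 The vanishing-prevalence limit does not distinguish AUPRC from AUROC

Rank $N$ i.i.d. samples, of which $P$ are positive and $Q$ negative, by decreasing score. An *inversion* is a negative ranked above a positive. Following [1], a *mistake* is an inversion of two adjacent samples. If $n_j$ negatives lie above the $j$th positive, then

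$$\mathrm{AUROC}=1-\frac1{PQ}\sum_{j=1}^P n_j,\qquad \mathrm{AUPRC}=\frac1P\sum_{j=1}^P\frac{j}{j+n_j}.$$

**Proposition 1.** *With two groups $a,b$,*

$$\Pr(\text{some inversion contains a member of }a)\le N\pi_a+N^2\chi_{ab}.$$

*If the law of group $b$ is fixed, group $a$ is calibrated, and $\pi_a\to0$, then $\chi_{ab}\to0$.*

The proof is in Appendix B. For fixed $N\ge2$, fixed group proportions and $e_b>0$, the probability that a mistake exists stays bounded below. Proposition 1 therefore recovers Theorem 3 of [1], with calibration weakened to $\chi_{ab}\to0$.

It also shows that in this limit *every* mistake lies in group $b$, so any metric would select one there. To separate the metrics, we follow the whole course of optimization.

**Definition 1.** A *repair with budget* $B\le\sum_j n_j$ is a sequence of $B$ swaps, each correcting a current mistake. It is:

- *optimal* if it maximizes the final AUPRC;
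- *greedy* if each swap maximizes the immediate AUPRC gain, with ties broken without reference to groups;
- *top-first* if each swap corrects the highest mistake;
- an *AUROC repair* if each swap corrects a uniformly random mistake.

After a repair, $\widehat G_a$ denotes the increase in group $a$'s empirical AUROC, and $\widehat E_a$ denotes one minus its final empirical AUROC.

Every repair raises the overall AUROC by $B/(PQ)$, so the last rule is greedy AUROC optimization with uniform tie-breaking. The last two rules are the ones compared in the mistake-fixing experiment of [1].

### 2.2 AUPRC-optimal repairs sort the ranking from the top

Theorem 2 of [1] asserts that correcting a higher mistake always gains more AUPRC. This can fail. For the descending label sequence

$$0,0,0,0,0,1,0,1,$$

the upper correction gains $\frac12(\frac15-\frac16)=\frac1{60}$, while the lower gains $\frac12(\frac27-\frac28)=\frac1{56}$.

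The underlying intuition is nevertheless right for larger budgets. Define the *threshold repair at* $\tau$ to be the top-first repair that corrects exactly those inversions whose positive has original score at least $\tau$.

**Theorem 1.**

*(a) Fix any dataset and a budget $B<\sum_j n_j$. Write $B=n_1+\dots+n_{k-1}+d$ with $0\le d<n_k$. Every optimal repair corrects all but at most $d$ inversions of the first $k-1$ positives, and corrects at most $2d$ other inversions.*

*(b) Suppose the pooled precision $\Pr(y=1\mid s\ge t)$ is nondecreasing in $t$. As $N\to\infty$, every greedy repair differs from a threshold repair in $o_p(N^2)$ inversions, uniformly over budgets.*

The proof is in Appendix C. The hypothesis in (b) holds for calibrated models. In (a), the discrepancy is at most $3d<3Q$ out of $PQ$ pairs, and it is zero when $d=0$.

AUPRC optimization is therefore described by the population gain and remaining error of a threshold repair:

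$$G_a(\tau)=\Pr(\tau\le s_+^a<s_-^a),\qquad E_a(\tau)=e_a-G_a(\tau).$$

To make this precise, condition on the numbers $P_a,Q_a\ge1$ of positives and negatives in each group. For $\beta\in(0,1)$, set

$$\eta=3\sqrt{\frac{\log(4K/\beta)}{2\min_a\min(P_a,Q_a)}}+\frac{2Q}{\min_aP_aQ_a}.$$

**Corollary 1.** *With probability at least $1-\beta$, every optimal or top-first repair, of any budget, has a threshold $\tau\in(0,1)$ such that*

$$|\widehat G_a-G_a(\tau)|\le\eta\quad\text{and}\quad|\widehat E_a-E_a(\tau)|\le\eta\qquad\text{for all }a.$$

*Every $\tau\in(0,1)$ arises in this way for some budget. Under the hypothesis of Theorem 1(b), the displayed bounds also hold for greedy repairs, with $o_p(1)$ in place of $\eta$.*

### 2.3 AUPRC serves high-prevalence groups first

We measure miscalibration across two groups by the smallest $\kappa_{ab}\in[0,\infty]$ such that, for all $t'\le t$,

$$\Pr(y=0,s\ge t\mid a)\Pr(y=1,s<t'\mid b)\le\kappa_{ab}\Pr(y=1,s\ge t\mid a)\Pr(y=0,s<t'\mid b).\tag{1}$$

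In words, low scorers in group $b$ have at most $\kappa_{ab}$ times the odds of being positive that high scorers in group $a$ have.

Calibration gives $\kappa_{ab}\le1$. More generally, suppose the true odds at score $s$ are at least $e^{-\varepsilon}h(s)$ in group $a$ and at most $e^{\varepsilon}h(s)$ in group $b$, for some positive nondecreasing $h$. Integrating over the two score ranges gives $\kappa_{ab}\le e^{2\varepsilon}$.

**Theorem 2.** *For any model, any groups $a,b$, and any $\tau$,*

$$G_a(\tau)\,E_b(\tau)\le\min\Big\{\chi_{ab},\ \frac{\kappa_{ab}\,\rho_{ab}}4\Big\}.$$

*Consequently, with probability at least $1-\beta$, simultaneously for all budgets, all optimal or top-first repairs, and all pairs of groups,*

$$(\widehat G_a-\eta)_+\,(\widehat E_b-\eta)_+\le\min\Big\{\chi_{ab},\ \frac{\kappa_{ab}\,\rho_{ab}}4\Big\}.$$

*For every pair of prevalences $\pi_a<\pi_b$, the constant $1/4$ is best possible, even among calibrated models.*

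The proof is in Appendix D. The idea is that a threshold low enough to reach many of group $a$'s inversions has already passed nearly all of group $b$'s positives.

For calibrated models, up to sampling error, group $a$ cannot gain more than $\sqrt{\rho_{ab}}/2$ until group $b$'s AUROC exceeds $1-\sqrt{\rho_{ab}}/2$. Under the hypotheses of [1], where only group $a$ is calibrated, the right side tends to zero by Proposition 1. It does so uniformly in the budget and the sample size.

Some dependence on the scores, such as $\chi_{ab}$ or $\kappa_{ab}$, is necessary. Groups with identical class-conditional score laws have $G_a=G_b$ whatever their prevalences.

### 2.4 Task difficulty determines how large the prevalence gap must be

For $e\in(0,\frac12)$ and $u>0$, put $\bar u=\min(u,2e)$ and $\lambda=(1-2e)/(1-\bar u)$, and define

$$\Phi(e,u)=\tfrac12\bar u\lambda^2,\qquad \Psi(e,u)=\tfrac12\bar u\lambda(2-\lambda).$$

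Both functions are at most $u/2$. They increase strictly in $u$ until $u=2e$, and equal $e$ from then on.

**Theorem 3.** *Every calibrated group satisfies*

$$G_a(\tau)\le\Phi\big(e_a,\ o_a/O(\tau)\big),\qquad E_a(\tau)\le\Psi\big(e_a,\ O(\tau)/o_a\big).$$

*Given any $\pi_a,\tau\in(0,1)$ and $e\in(0,\frac12)$, each bound is attained in the limit by calibrated groups with prevalence $\pi_a$ and $e_a\to e$.*

The proof is in Appendix D. Groups can be constructed independently of each other, so the curve

$$u\mapsto\big(\Phi(e_a,u),\ \Psi(e_b,\rho_{ab}/u)\big)$$

is the exact upper frontier of the pairs $(G_a,E_b)$. In particular, AUPRC can, in the limit, repair group $a$ completely while leaving group $b$ unimproved **if and only if** $\rho_{ab}\ge4e_ae_b$.

The theorem also describes many groups at once, because they share one $\tau$. All groups with $o_a\le2\varepsilon O(\tau)$ have gained at most $\varepsilon$. All groups with $o_a\ge O(\tau)/(2\varepsilon)$ are within $\varepsilon$ of a perfect ranking.

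When the tasks are equally difficult, the prevalence gap need not be large.

**Theorem 4.** *Suppose all groups are calibrated and have the same ROC curve.*

*(a) If $\pi_a\le\pi_b$, then $G_a(\tau)\le G_b(\tau)$ for all $\tau$.*

*(b) Suppose also that group $b$ has strictly the largest prevalence, and that the ROC curve is equal-variance binormal or has finite slope at the origin. For any sequence $1\le B_N=o(N^2)$, the $B_N$th greedy swap involves two members of $b$ with probability tending to one.*

The proof is in Appendix E. With $B_N=1$, part (b) gives the conclusion of Theorem 3 of [1] in large samples, for a fixed and arbitrarily small prevalence gap.

### 2.5 AUROC repairs reach every group

Call group $a$ *$\gamma$-monotone* if the law of $s_+^a$ has a density $\ell$ with respect to the law of $s_-^a$, and $h\le\ell\le\gamma h$ for some nondecreasing $h\ge0$. A calibrated group is $1$-monotone, since Bayes' rule gives $\ell(t)=O(t)/o_a$.

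**Theorem 5.**

*(a) Fix any dataset and budget $B$, and let $D=\lfloor B/(4\min(P,Q))\rfloor$. With probability at least $1-N^2e^{-D/5}-e^{-B/27}$, the AUROC repair corrects every inversion whose original ranks differ by at most $D$.*

*(b) Let $B=\lfloor\delta PQ\rfloor$, where $\delta>0$ is less than the pooled population ranking error. As $N\to\infty$, the AUROC repair gives every $\gamma$-monotone group*

$$\widehat G_a\ge\frac{\delta e_a}{9\gamma}-o_p(1).$$

The proof, in Appendix F, views the repair as an exclusion process. We can now compare the metrics at the same budget. Let $\omega_b=\Pr(b\mid y=1)\Pr(b\mid y=0)$.

**Corollary 2.** *Let group $a$ be $\gamma$-monotone, let $0<\delta\le\omega_be_b/2$, and let $B=\lfloor\delta PQ\rfloor$. Up to $o_p(1)$ terms,*

$$\widehat G_a\le\frac{\min\{4\chi_{ab},\ \kappa_{ab}\rho_{ab}\}}{2e_b}\quad\text{for optimal and top-first repairs},$$

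$$\widehat G_a\ge\frac{\delta e_a}{9\gamma}\quad\text{for the AUROC repair}.$$

The proof is in Appendix F. The admissible $\delta$ need not shrink with $\rho_{ab}$: two equally large groups with $\pi_a\le\pi_b\le\frac12$ have $\omega_b\ge\frac16$.

So for calibrated groups of fixed difficulty, the low-prevalence group's gain under AUPRC is at most a constant times $\rho_{ab}$, while its gain under AUROC stays bounded away from zero. This is a precise form of Claim 1.

## 3 Worked Examples

We use the prevalences from the synthetic experiments of [1], namely $\pi_a=0.01$ and $\pi_b=0.05$, so that $\rho_{ab}=19/99$. All values are computed from population formulas.

**Uniform scores.** A calibrated group with scores uniform on $(0,c)$ has prevalence $\pi=c/2$. For $\tau\le c$,

$$E(\tau)=\frac{c\tau^2/2-\tau^3/3-c^2\tau^2/4+\tau^4/8}{c^2\pi(1-\pi)}.$$

With $c=0.02$ and $c=0.1$, the groups start at AUROCs of $0.668$ and $0.675$. Taking $\tau=0.02$ shows that AUPRC optimization raises group $b$ to $0.966$ before group $a$ gains anything.

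**Arbitrary calibrated scores.** Suppose both groups start at AUROC $0.65$. Completely repairing group $a$ requires $o_a/O(\tau)\ge0.7$. This forces $E_b\le\Psi(0.35,\rho_{ab}/0.7)<0.09$, so group $b$ must already have reached AUROC $0.91$.

If both groups instead start at $0.85$, then $4e_ae_b=0.09<\rho_{ab}$. Some calibrated models then make AUPRC serve the *lower*-prevalence group first. By Theorem 4(a), their two ROC curves must have different shapes.

## 4 When Does AUPRC Put a Subgroup at Risk?

**When its negatives rarely outrank another group's positives.** The quantity $\chi_{ab}$ can be estimated on validation data without assessing calibration. If it is small compared with $e_ae_b$, Theorem 2 shows that group $a$'s repair must wait for most of group $b$'s.

**When a calibrated task is hard.** The critical odds ratio $4e_ae_b$ tends to one as both AUROCs approach $\frac12$. On hard tasks, even modest prevalence gaps constrain the order in which groups improve.

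**Even after post-hoc calibration.** A common strictly increasing recalibration leaves every repair unchanged. Exact calibration within each group forces $\kappa_{ab}\le1$, so subsequent AUPRC optimization obeys the bound $\rho_{ab}/4$.

## 5 Literature Review

The closest work is [1], from which we take the question, the notion of a mistake, and the top-first and random repair rules.

For a single population, Davis and Goadrich [2] showed that dominance of ROC curves and of precision-recall curves are equivalent. Su, Yuan and Zhu [3] explained the emphasis of average precision on early ranks using two-segment curves. Our extremal examples are smoothed members of that family. Mihelich, Castagnos and Dognin [4] determined the extreme values of AUPRC at a given AUROC. Theorem 1(a) treats a related maximization in which the ranking must be reachable from a given one. The effect of a swap on average precision is also used in learning to rank [6].

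In fairness, the cross-group AUC is due to Kallus and Zhou [5]. The principle that calibration and unequal base rates constrain error rates goes back to Chouldechova [7] and Kleinberg, Mullainathan and Raghavan [8]. Theorems 2 and 3 apply that principle to the gains from optimizing a metric. Ferrara et al. [9] use adjacent swaps for a different purpose, namely to enforce fairness in a ranking.

The correspondence between the exclusion process and last-passage percolation, used for Theorem 5, is classical and goes back to Rost [10].

## 6 Limitations and Future Work

Our results concern repairs by adjacent swaps, which idealize training and model selection. They assume untied scores. The analysis of greedy repairs needs monotone pooled precision, although the analysis of optimal and top-first repairs does not.

Theorem 5 depends on uniform tie-breaking. AUROC is indifferent among repairs with equal budgets, so a biased optimizer can still produce disparities under it. We have not optimized the constant $9$. The exact frontier in Theorem 3 is established only for calibrated groups.

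## 7 Conclusion

AUPRC optimization repairs a ranking from the top down. As a result, one group's gain times another's remaining error is at most $\kappa_{ab}\rho_{ab}/4$, and this bound is sharp. AUROC optimization with uniform tie-breaking guarantees every calibrated group a share of improvement that does not depend on its prevalence.

## Appendix A. Notation

Put $\mathrm{TPR}_a(t)=\Pr(s_+^a\ge t)$ and $\mathrm{FPR}_a(t)=\Pr(s_-^a\ge t)$, with $\mathrm{FNR}_a=1-\mathrm{TPR}_a$ and $\mathrm{TNR}_a=1-\mathrm{FPR}_a$. Then

$$G_a(\tau)=\mathbb E\big[\mathrm{FPR}_a(s_+^a)\mathbf 1\{s_+^a\ge\tau\}\big],\qquad E_a(\tau)=\mathbb E\big[\mathrm{FPR}_a(s_+^a)\mathbf 1\{s_+^a<\tau\}\big].\tag{2}$$

For the pooled population, $\pi$ is the prevalence, $\mathrm{FR}(t)=\Pr(s\ge t)$, and $\mathrm{Prec}(t)=\pi\,\mathrm{TPR}(t)/\mathrm{FR}(t)$. Limits in $N$ keep the population fixed.

The $j$th positive has original score $s_j$ and original rank $r_j=j+n_j$. Repairs preserve the order within each class. A repaired ranking is therefore described by the numbers $m_j$ of negatives still above positive $j$. These satisfy $m_1\le\dots\le m_P$ and $0\le m_j\le n_j$. We set $m_0=0$.

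Finally, $\Gamma_i$ denotes the sum of the first $i$ terms of a sequence of independent unit exponentials.

## Appendix B. Proof of Proposition 1

An inversion containing a member of $a$ either contains a positive from $a$, or places a negative from $a$ above a positive from $b$. The expected number of positives from $a$ is at most $N\pi_a$. The expected number of pairs of the second kind is at most $N^2\chi_{ab}$. Markov's inequality gives the bound.

If $a$ is calibrated, its likelihood ratio is $O(t)/o_a$, so $\mathrm{FPR}_a(t)\le o_a/O(t)$. Hence

$$\chi_{ab}\le\mathbb E\min\{1,\ o_a/O(s_+^b)\},$$

which tends to zero by dominated convergence. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1(a).** Let $(m_j)$ be optimal. Write $n=n_k\ge1$, $r=k+n$ and $\mu=m_k\le n$. Let $U=\sum_{j<k}m_j$. The budget constraint gives $\sum_{j\ge k}(n_j-m_j)=U+d$, so it suffices to show $U\le d$.

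Take as a baseline the ranking in which exactly the inversions of the first $k-1$ positives are corrected. Relative to it, the optimal repair changes $P\cdot\mathrm{AUPRC}$ by

$$S=-\sum_{j<k}\frac{m_j}{j+m_j}+\sum_{j\ge k}\frac{j\,(n_j-m_j)}{(j+n_j)(j+m_j)}.$$

For $j<k$ we have $j+m_j\le k+\mu$. For $j\ge k$ we have

$$\frac{j}{(j+n_j)(j+m_j)}\le\frac1{j+n_j+m_j}\le\frac1{r+\mu}.$$

The top-first repair has the same budget, and changes the baseline by $kd/(r(r-d))\ge kd/r^2$. By optimality,

$$\frac{kd}{r^2}\le S\le-\frac U{k+\mu}+\frac{U+d}{r+\mu}.$$

Rearranging gives

$$\frac{Un}{(k+\mu)(r+\mu)}\le\frac{d\,(rn-k\mu)}{r^2(r+\mu)}\le\frac{dn}{r(r+\mu)}.$$

Therefore $U\le d(k+\mu)/r\le d$. ∎

**Proof of Theorem 1(b).** For $n_j\ge1$, the first move of positive $j$ increases $P\cdot\mathrm{AUPRC}$ by $g_j=j/(r_j(r_j-1))$. Its later moves gain more. Define

$$W=\max\{q-p:\ p\le q,\ n_p\ge1,\ g_q\ge g_p\}.$$

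At any stage before the ranking is sorted, let $p$ be the first index with $m_p>0$. This index never decreases. Positive $p$ can move, with gain at least $g_p$. So if the greedy rule moves positive $q$ for the first time, then $g_q\ge g_p$. At every such stage, therefore,

$$\text{positives before }p\text{ have no inversions left, and positives after }p+W\text{ have not moved.}\tag{3}$$

The repair thus differs from a threshold repair in at most $(W+1)Q$ inversions. It remains to show that $W=o_p(N)$.

First, $\max_j r_j/j=O_p(1)$. To see this, recall that the order statistics of $M$ uniform variables are jointly distributed as $\Gamma_i/\Gamma_{M+1}$. By the strong law, their ratios to $i/M$ are bounded above and away from zero in probability, uniformly in $i$.

Now $\mathrm{FR}(s_j)$ is the $r_j$th of $N$ uniform order statistics, and $\mathrm{TPR}(s_j)$ is the $j$th of $P$. Monotone precision gives $\mathrm{Prec}\ge\pi$, and so $\mathrm{FR}\le\mathrm{TPR}$. Hence $r_j/N\le O_p(1)\,j/P$ uniformly in $j$. The assertion follows because $P/N\to\pi$.

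Fix $\varepsilon>0$ and work on the event that $r_j\le Cj$ for all $j$. For large $C$, this event has probability arbitrarily close to one. Suppose a pair $p,q$ in the definition of $W$ has $q-p>\varepsilon N$. Then

$$\frac1{C^2p}\le g_p\le g_q\le\frac1q<\frac1{\varepsilon N},$$

so $p>\varepsilon N/C^2$. By the Glivenko–Cantelli theorem, uniformly over $j\ge\varepsilon N/C^2$,

$$Ng_j=\frac{\mathrm{Prec}(s_j)}{\mathrm{FR}(s_j)}+o_p(1).$$

Also $\mathrm{FR}(s_q)-\mathrm{FR}(s_p)\ge\varepsilon-o_p(1)$ and $\mathrm{Prec}(s_p)\ge\mathrm{Prec}(s_q)\ge\pi$. Thus $N(g_p-g_q)\ge\pi\varepsilon-o_p(1)$, uniformly over such pairs. With probability tending to one, this contradicts $g_q\ge g_p$. ∎

**Proof of Corollary 1.** The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that an empirical distribution function based on $n$ i.i.d. samples has uniform error greater than $x$ with probability at most $2e^{-2nx^2}$. Let $3x$ be the first term of $\eta$. With probability at least $1-\beta$, all $2K$ class-conditional empirical distribution functions have error at most $x$.

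For a threshold repair, $\widehat G_a$ and $\widehat E_a$ are the empirical versions of (2). Replacing the empirical $\mathrm{FPR}_a$ by the true one costs at most $x$. Each resulting integrand takes values in $[0,1]$ and has intervals as its superlevel sets. Replacing the empirical law of the positives therefore costs at most $2x$. These bounds are uniform in $\tau$.

By Theorem 1(a), the number of inversions corrected within any group by an optimal repair is within $2Q$ of the number corrected by one common threshold repair. The same is immediate for top-first repairs. Dividing by $P_aQ_a$ gives the second term of $\eta$.

Conversely, the budget of a threshold repair either has $d=0$ or corrects every inversion. Every optimal repair with that budget produces the same ranking as the threshold repair. The statement for greedy repairs follows from Theorem 1(b). ∎

## Appendix D. Proofs of Theorems 2 and 3

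We begin with a lemma about a single group, whose subscript we omit.

**Lemma 1.** *Let $u,v>0$.*

*(i) If $\mathrm{FPR}(t)\le u\,\mathrm{TPR}(t)$ for all $t\ge\tau$, then $G(\tau)\le\frac u2\mathrm{TPR}(\tau)^2\le\frac u2$.*

*(ii) If $\mathrm{FNR}(t)\le v\,\mathrm{TNR}(t)$ for all $t\le\tau$, then $z=\mathrm{FNR}(\tau)/v$ lies in $[0,1]$, and $E(\tau)\le\frac v2z(2-z)\le\frac v2$.*

*Proof.* Both $\mathrm{TPR}(s_+)$ and $\mathrm{FNR}(s_+)$ are uniform on $[0,1]$. In case (i), (2) gives $G(\tau)\le\int_0^{\mathrm{TPR}(\tau)}ux\,dx$. In case (ii), $z\le\mathrm{TNR}(\tau)\le1$, and $\mathrm{FPR}(t)\le1-\mathrm{FNR}(t)/v$ for $t\le\tau$. So (2) gives $E(\tau)\le\int_0^{vz}(1-x/v)\,dx$. ∎

**Proof of Theorem 3.** The likelihood ratio $O(t)/o$ is strictly increasing. Lemma 1 therefore applies with $u=o/O(\tau)$ and $v=O(\tau)/o$. Also $0<e<\frac12$, and the ROC curve is concave.

Write $R=\mathrm{TPR}(\tau)$ and $F=\mathrm{FPR}(\tau)$. The ROC curve lies above the polygon through $(0,0)$, $(F,R)$ and $(1,1)$, whose area is $(1+R-F)/2$. Hence $1-2e\ge R-F$. Moreover,

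$$R-F\ge(1-u)R,\qquad R-F=\mathrm{TNR}(\tau)-\mathrm{FNR}(\tau)\ge(1-v)z.$$

If $u<2e$, then $R\le(1-2e)/(1-u)$, and Lemma 1(i) gives $G\le\Phi(e,u)$. If $v<2e$, then $z\le(1-2e)/(1-v)<1$, and Lemma 1(ii) gives $E\le\Psi(e,v)$. In the remaining cases, the claimed bounds are the trivial ones $G\le e$ and $E\le e$.

For sharpness, take $0<F<R<1$ and consider a score with two levels. The upper level receives a fraction $R$ of the positives and $F$ of the negatives. Give the levels their calibrated values, whose odds are $oR/F$ and $o(1-R)/(1-F)$.

To remove the atoms, replace $s$ by $(1-\varepsilon)s+\varepsilon V$. Here $V$ is independent and uniform on a subinterval of $(0,1)$ centered at the prevalence. Redraw the label as a Bernoulli variable whose mean is the new score. This group is calibrated and has the same prevalence.

As $\varepsilon\to0$, a positive and a negative in the same level are inverted with probability tending to $\frac12$. The ranking error therefore tends to $(1-R+F)/2$. Both choices below have $R-F=1-2e$, so this limit is $e$.

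- For $\Phi$, take $0<w<\min(u,2e)$, $R=(1-2e)/(1-w)$ and $F=wR$. The upper level has odds $o/w>O(\tau)$. Hence $\liminf G(\tau)\ge wR^2/2$. Let $w\uparrow\min(u,2e)$.
- For $\Psi$, take $0<w<\min(v,2e)$, $z=(1-2e)/(1-w)$, $F=1-z$ and $R=1-wz$. The lower level has odds $ow<O(\tau)$. Hence $\liminf E(\tau)\ge wz(1-z/2)$. Let $w\uparrow\min(v,2e)$. ∎

**Proof of Theorem 2.** We have $G_a(\tau)\le\mathrm{FPR}_a(\tau)$ and $E_b(\tau)\le\mathrm{FNR}_b(\tau)$. By independence,

$$G_a(\tau)E_b(\tau)\le\Pr(s_+^b<\tau\le s_-^a)\le\chi_{ab}.$$

For the second bound, we may assume that $\kappa_{ab}<\infty$ and that $\mathrm{FPR}_a(\tau)$ and $\mathrm{FNR}_b(\tau)$ are positive. For $t'\le\tau\le t$, inequality (1) reads

$$\mathrm{FPR}_a(t)\,\mathrm{FNR}_b(t')\le\kappa_{ab}\rho_{ab}\,\mathrm{TPR}_a(t)\,\mathrm{TNR}_b(t').\tag{4}$$

Define

$$u=\sup_{t\ge\tau}\frac{\mathrm{FPR}_a(t)}{\mathrm{TPR}_a(t)},\qquad v=\sup_{t'\le\tau}\frac{\mathrm{FNR}_b(t')}{\mathrm{TNR}_b(t')},$$

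where each supremum is over points with positive numerator. Taking $t'=\tau$ or $t=\tau$ in (4) shows that the denominators at these points are positive. Both suprema are positive, and (4) gives $uv\le\kappa_{ab}\rho_{ab}$. Lemma 1 now yields

$$G_a(\tau)E_b(\tau)\le\frac{uv}4\le\frac{\kappa_{ab}\rho_{ab}}4.$$

The finite-sample statement follows from Corollary 1.

For sharpness, let $\rho_{ab}<1$. Apply Theorem 3 with $O(\tau)=\sqrt{o_ao_b}$ and limiting errors $e_a=e_b=\sqrt{\rho_{ab}}/2$. It gives calibrated models in which both $G_a(\tau)$ and $E_b(\tau)$ tend to $\sqrt{\rho_{ab}}/2$. These models have $\kappa_{ab}\le1$. By Corollary 1, optimal repairs realize these values as $N\to\infty$. ∎

## Appendix E. Proof of Theorem 4

**(a)** In group $a$, the log-likelihood ratio is $Z=\log O(s)-\log o_a$. The slope of the ROC curve is almost everywhere the decreasing quantile function of $e^Z$ among negatives. The common ROC curve therefore determines the law of $Z$ among negatives. Reweighting by $e^Z$ determines its law among positives.

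Let $Z_-$ and $Z_+$ be independent with these common laws. Then

$$G_a(\tau)=\Pr\big(\log O(\tau)-\log o_a\le Z_+<Z_-\big),$$

which is nondecreasing in $o_a$.

**(b)** Let $t^*$ be the essential supremum of the pooled score. By calibration, $q(t)=\Pr(b\mid s=t,y)$ does not depend on $y$. We claim that $q(t)\to1$ as $t\uparrow t^*$.

If the initial slope is finite, then $Z_-$ is bounded above. The scores of every other group are then bounded strictly below $t^*$. In the binormal case, $Z_-$ has a Gaussian density $\varphi$. For $a\ne b$, the ratio $\varphi(x-\log o_a)/\varphi(x-\log o_b)$ tends to zero as $x\to\infty$. The claim follows in both cases.

Fix $t<t^*$. Since there are no atoms, we can choose $t'>t$ such that both $(t,t')$ and $(t',1)$ have positive probability. By calibration, with probability tending to one, order $N^2$ inversions lie above $t'$ and order $N$ positives lie in $(t,t')$.

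Throughout the first $B_N=o(N^2)$ swaps, the index $p$ in (3) therefore has $s_p>t'$. Calibration makes the pooled precision monotone, so $W=o_p(N)$. By (3), with probability tending to one, every moved positive has original score above $t$. The same then holds for every negative it passes.

Condition on all scores, labels and tie-breaking choices. These determine the swaps, while the group memberships remain independent, with $b$ having probability $q(s)$. The desired probability thus has limit inferior at least $\inf_{s>t}q(s)^2$. Let $t\uparrow t^*$. ∎

## Appendix F. Proofs of Theorem 5 and Corollary 2

**Proof of Theorem 5(a).** Correct each current mistake at rate one in continuous time, until the ranking is sorted. The first $B$ jumps have the law of the AUROC repair.

Let $(i,j)$ denote the pair formed by the $i$th negative and the $j$th positive. It is a mistake exactly when $m_j=i$ and $m_{j-1}<i$. An original inversion $(i,j)$ therefore becomes a mistake as soon as neither $(i+1,j)$ nor $(i,j-1)$ is inverted. It remains a mistake until it is corrected. Its correction time can thus be written as

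$$T(i,j)=\xi_{ij}+\max\{T(i+1,j),\,T(i,j-1)\}.$$

Here the $\xi_{ij}$ are independent unit exponentials, and $T=0$ outside the set of original inversions.

Unrolling the recursion expresses $T(i,j)$ as a maximum of sums along paths through inversions. Each step reduces the original rank difference by at least one. If that difference starts at most $D$, there are at most $2^D$ paths, each with at most $D$ terms.

We use the Chernoff bound $(xe^{1-x})^n$, which bounds $\Pr(\Gamma_n\ge xn)$ for $x>1$ and $\Pr(\Gamma_n\le xn)$ for $x<1$. It gives

$$\Pr\big(T(i,j)>3D\big)\le(6e^{-2})^D\le e^{-D/5}.$$

So, except with probability $N^2e^{-D/5}$, all these inversions are corrected by time $3D$.

There are never more than $L=\min(P,Q)$ mistakes. The time of the $B$th jump therefore stochastically dominates $\Gamma_B/L$. Since $3DL\le3B/4$, this jump occurs by time $3D$ with probability at most

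$$\big(\tfrac34e^{1/4}\big)^B\le e^{-B/27}.$$

A union bound completes the proof. ∎

**Proof of Theorem 5(b).** With probability tending to one, the budget is feasible. Let $k=\lfloor8/\delta\rfloor+1$, so that $8/\delta<k\le9/\delta$. Partition $(0,1)$ into intervals $I_1,\dots,I_k$, each of pooled probability $1/k$.

We have $D\ge\delta N/8-2$. With probability tending to one, each interval contains at most $D$ samples, and part (a) shows that every inversion within an interval is corrected.

Let $\nu$ be the law of $s_-^a$. Let $A$ be the set of pairs $t<t'$ that lie in a common interval. By the law of large numbers,

$$\widehat G_a\ge\iint_A\ell(t)\,d\nu(t)\,d\nu(t')-o_p(1).$$

For any upward-closed set $J\subseteq(0,1)$, the absence of atoms and the Cauchy–Schwarz inequality give

$$\iint_A\mathbf 1_J(t)\,d\nu\,d\nu=\frac12\sum_{i=1}^k\nu(J\cap I_i)^2\ge\frac{\nu(J)^2}{2k}=\frac1k\iint_{t<t'}\mathbf 1_J(t)\,d\nu\,d\nu.$$

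Apply this to $J=\{h>c\}$ and integrate over $c>0$. Since $h\le\ell\le\gamma h$,

$$\iint_A\ell(t)\,d\nu\,d\nu\ge\frac1k\iint_{t<t'}h(t)\,d\nu\,d\nu\ge\frac{e_a}{\gamma k}\ge\frac{\delta e_a}{9\gamma}.\qquad∎$$

**Proof of Corollary 2.** The pooled ranking error is at least $\omega_be_b>\delta$, so Theorem 5(b) gives the lower bound.

Any repair corrects at most $B$ inversions within group $b$. Hence

$$\widehat G_b\le\frac{B}{P_bQ_b}=\frac{\delta}{\omega_b}+o_p(1),$$

and so $\widehat E_b\ge e_b/2-o_p(1)$. Theorem 2 with $\beta=1/N$ gives the upper bound. ∎
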